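# Stale Barzilai–Borwein Step-Sizes Nearly Attain the Krylov Rate over Unbalanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Barzilai–Borwein (BB) methods are fast in experiments, but their known guarantees are no better than those of gradient descent. This paper proves that BB step-sizes accelerate once they are allowed to become stale. We study gradient tracking with row-stochastic weights, in which a BB step-size is perturbed by an arbitrarily small random factor and then reused for a random number of iterations. No momentum or step-size schedule is used. For a quadratic global objective and every $\varepsilon>0$, the expected number of iterations to reach accuracy $\delta$ is $O(\kappa^{\varepsilon}\gamma^{-1}\log(2/\delta))$. Here $\kappa$ is the condition number, and $e^{-\gamma}$ is the best convergence factor of Krylov methods on a small neighborhood of the unknown Hessian spectrum. The bound is dimension-free and never exceeds $O(\kappa^{1/2+\varepsilon}\log(2/\delta))$. If the step-size is instead refreshed at every iteration, $\Omega(\kappa)$ iterations can be necessary.

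**Keywords:** Multi-agent systems; distributed optimization; cyclic BB method; acceleration; potential theory.

## 1. Introduction

Consider $m$ agents that communicate over a directed network and cooperatively solve

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

Only agent $i$ knows $f_i$, which is $\mu$-strongly convex and $L$-smooth. We ask whether step-sizes computed from secant information can reduce the dependence on $\kappa=L/\mu$.

### 1.1. Literature Review

Gradient tracking with row-stochastic weights converges linearly for small constant step-sizes [2, 3]. Gao et al. [4] combined BB step-sizes [5] with multi-consensus inner loops, and Hu et al. [1] carried this to unbalanced directed networks in the algorithm ADBB. Both analyses assume that the effective step-size stays below $2/L$. This excludes the long steps, and the resulting complexity is at best of order $\kappa$.

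The obstacle is already present for one agent. BB converges on quadratics [6], but Yang and Yuan [7] showed that its worst-case asymptotic factor is exactly $(\kappa-1)/(\kappa+1)$. Li, Jiang and Hong [8] found an attracting periodic orbit of its normalized dynamics.

The reuse of BB step-sizes goes back to gradient methods with retards [9] and the cyclic BB method [10], and random relaxation goes back to [13]. The benefit of reuse has been studied numerically and through asymptotics in a fixed dimension [11, 12].

Acceleration without momentum is known for step-sizes designed for that purpose. Examples are Chebyshev steps [14, 17], Leja points [15] and arcsine-distributed steps [16, 18], all built on a known or estimated spectral set. We know of no accelerated, dimension-free bound for cyclic BB.

### 1.2. Motivations

On a network it is natural to agree on a step-size only occasionally and to work with an outdated one in between. We show that this produces the acceleration sought in [1, 4].

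### 1.3. Contributions

(1) We prove that a stale version of ADBB, called S-ADBB, needs $O(\kappa^{1/2+\varepsilon}\log(2/\delta))$ expected iterations when $f$ is quadratic. This holds for every strongly connected network, every initial point and either BB formula. Nothing is assumed about the step-sizes that the run generates.

(2) The method adapts to the whole spectrum. Up to the factor $\kappa^\varepsilon$, it matches the best Krylov rate on a relative $\varepsilon$-neighborhood of that spectrum.

(3) Staleness is responsible for the gain. We give a family on which fresh step-sizes need $\Omega(\kappa)$ iterations and stale ones need $O(\kappa^\varepsilon)$.

The constants depend very badly on $\varepsilon$. The theorem identifies exponents and does not recommend practical parameters.

### 1.4. Organization

Section 2 states the assumptions, and Section 3 the algorithm. Section 4 contains the analysis. Section 5 gives two analytical case studies, and Section 6 concludes.

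### 1.5. Basic Notations

Norms are Euclidean unless indicated, and $\log^+=\max\{\log,0\}$. The Hessian of $f$ is $Q$. For $I\subset\mathbb R$, $\|G\|_I$ is the norm of the projection of $G$ onto the eigenvectors of $Q$ with eigenvalues in $I$. We write $\|G\|_{\le u}$ when $I=(0,u]$.

## 2. Preliminaries

### 2.1. Communication Network Model

**Assumption 1.** The network is strongly connected and the agents have identifiers $1,\dots,m$. The weight matrix $A$ is row-stochastic with positive diagonal.

Let $\pi$ be the left Perron probability vector of $A$, and let $\underline\pi=\min_i\pi_i$. The mixing rate is $\sigma=\|A-1_m\pi^\top\|_\pi<1$, measured in the $\pi$-weighted Euclidean operator norm.

### 2.2. Problem Assumptions

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient.

**Assumption 3.** The average $f$ is quadratic, with Hessian $Q$ and minimizer $x^*$.

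No similarity between the local functions is required.

### 2.3. The Krylov Exponent

Let $E\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Let $V_E$ be the Green function of the complement of $\{1/\lambda:\lambda\in E\}$ with pole at infinity, and put $\gamma(E)=V_E(0)$. We use three classical facts [19, 20].

- **(G1)** $V_E\ge0$, $V_E(1/\lambda)=0$ for $\lambda\in E$, and $V_{E'}\le V_E$ if $E\subset E'$.
- **(G2)** There is a probability measure $\omega_E$ on $E$ with $V_E(\alpha)=\gamma(E)+\int\log|1-\alpha\lambda|\,d\omega_E(\lambda)$.
- **(G3)** The minimum of $\max_E|P|$ over polynomials of degree at most $k$ with $P(0)=1$ is at least $e^{-k\gamma(E)}$, and its $k$-th root tends to $e^{-\gamma(E)}$. For an interval with endpoint ratio $R$, $\gamma(E)=\log\frac{\sqrt R+1}{\sqrt R-1}$.

Fix $\varepsilon\in(0,1/5]$ and define

$$S=\{\lambda e^{s}:\lambda\in\operatorname{spec}Q,\ |s|\le\varepsilon\},\qquad\gamma=\gamma(S).\tag{2}$$

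By (G1) and (G3), $\gamma\ge\kappa^{-1/2}$, and $\gamma$ is bounded above in terms of $\varepsilon$.

## 3. S-ADBB Development

### 3.1. Gradient Tracking with Row-Stochastic Weights

Let $W=A^H$, which represents $H$ consensus rounds. The iteration of [1] with the common step-size $1/(ma)$ is

$$\begin{aligned}
x^i_{k+1}&=\sum_jW_{ij}\Big(x^j_k-\frac{z^j_k}{ma}\Big),\qquad y^i_{k+1}=\sum_jW_{ij}y^j_k,\\
z^i_{k+1}&=\sum_jW_{ij}\Big(z^j_k+\frac{\nabla f_j(x^j_{k+1})}{[y^j_{k+1}]_j}-\frac{\nabla f_j(x^j_k)}{[y^j_k]_j}\Big).
\end{aligned}\tag{3}$$

### 3.2. The Barzilai–Borwein Step-Sizes

Let $\Delta x=x^1_k-x^1_{k-1}$ and $\Delta z=(z^1_k-z^1_{k-1})/m$. The reciprocals of the two BB step-sizes are

$$\frac{\Delta x^\top\Delta z}{\Delta x^\top\Delta x}\qquad\text{and}\qquad\frac{\Delta z^\top\Delta z}{\Delta x^\top\Delta z}.\tag{4}$$

Unlike [1], we use the tracked gradient, so that (4) measures the curvature of $f$.

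### 3.3. S-ADBB for Distributed Optimization

**Algorithm 1 (S-ADBB).** Choose $x_0^i$ arbitrarily, let $y^i_0$ be the $i$-th unit vector of $\mathbb R^m$, and set $z_0^i=\nabla f_i(x^i_0)$. Perform (3) once with $a=L$. Then, for $t=0,1,\dots$:

1. Agent 1 evaluates either quotient in (4) and projects it onto $[\mu,L]$. Call the result $r_t$, with $r_t=L$ if the quotient is undefined.
2. It independently draws $\xi_t$, uniform on $[\theta,2\theta]$, and an integer $\nu_t\ge0$ with $\mathbb P(\nu_t\ge j)=(1-1/d)^j$. It floods the two numbers
$$a_t=r_te^{\xi_t},\qquad d_t=d+\min\{\nu_t,\lceil d\log d\rceil\}.$$
3. All agents perform $d_t$ iterations of (3) with $a=a_t$.

We call step 1 *refresh $t$* and step 3 *cycle $t$*. The parameters are

$$0<\theta\le c_*\varepsilon^3,\qquad d=\lceil C_0\kappa^{\varepsilon/10}\rceil,\qquad H\ge\frac{d^5+\log(22\kappa/\underline\pi^2)}{1-\sigma},\tag{5}$$

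where $c_*$ is a small absolute constant and $C_0=C_0(\varepsilon,\theta)$ is large.

**Remark 1.** Under (5), $W$ is entrywise positive, so flooding takes at most $H$ rounds. Crude values of $\mu$ and $L$ suffice, since they enter the iteration bound only through $\kappa^\varepsilon$.

## 4. Convergence Analysis

A BB quotient is a weighted mean of eigenvalues. It lies near an eigenvalue that is present in the gradient, unless two separated parts of the spectrum are tied in weight. Section 4.2 shows that staleness makes ties rare at every spectral scale. Section 4.3 shows that steps taken at such eigenvalues force a nearly optimal rate.

Put

$$\eta=\theta/15,\quad \ell=\log d,\quad\bar d=3d\ell,\quad w=\ell^4,\quad\Gamma=e^{d\ell^3},\quad B=d^{1/4},\quad u^{(j)}=ue^{j\eta}.$$

Constants $C,c>0$ depend only on $\varepsilon$ and $\theta$, and not on $C_0$. All inequalities are asserted for sufficiently large $C_0$, hence large $d$. Assumptions 1–3 and (5) hold throughout.

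A *bin* is an interval $(v^{(-1)},v]$. Since $\kappa\le d^{10/\varepsilon}$, at most $C\ell$ consecutive bins meet $[\mu,2L]$. The cycle lengths satisfy $d\le d_t\le\bar d$ and

$$\mathbb P(d_t=j)\le1/d,\qquad\mathbb P(d_t>sd)\le e^{1-s},\qquad\mathbb P(d_t\ge sd)\ge e^{-2s}\ \ (s\le\ell).\tag{6}$$

Let $\mathcal F_t$ be the history before $(\xi_t,d_t)$ is drawn. Define $\bar x_k=\sum_i\pi_ix^i_k$, $g_k=\nabla f(\bar x_k)$, $\varrho=\sigma^H/\underline\pi$, and

$$E_k=L\max_i\|x^i_k-\bar x_k\|+\max_i\|z^i_k/m-g_k\|+\varrho^k\max_i\|\nabla f_i(x^*)\|,\qquad\Phi_k=\|g_k\|+E_k.$$

Let $G_t$ be the value of $g_k$ at refresh $t$.

### 4.1. Auxiliary Relations

**Lemma 1.** For $a\in[\mu,2L]$, iteration (3) satisfies

$$g_{k+1}=(I-Q/a)g_k+e_k,\qquad\|e_k\|\le(L/a)E_k,\qquad E_{k+1}\le e^{-d^5}\Phi_k.\tag{7}$$

*Proof.* Let $\bar z_k=\sum_i\pi_iz_k^i$. The first two claims follow from $\bar x_{k+1}=\bar x_k-\bar z_k/(ma)$.

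For $k\ge1$ we have $|[W^k]_{ij}/\pi_j-1|\le\varrho^k$. Hence $\|\sum_j(W_{ij}-\pi_j)p^j\|\le\varrho\max_j\|p^j-p\|$ for arbitrary vectors $p^j,p$. This gives $L\|x^i_{k+1}-\bar x_{k+1}\|\le\varrho\kappa\Phi_k$.

Both $\nabla f_j(x^j_k)$ and $\nabla f_j(x^j_{k+1})$ are within $2\kappa\Phi_k$ of $\nabla f_j(x^*)$. The reciprocals of $[y^j_k]_j=[W^k]_{jj}$ and $[y^j_{k+1}]_j$ are at most $2/\underline\pi$ and differ by at most $4\varrho^k/\underline\pi$. Therefore $\|z^i_{k+1}-\bar z_{k+1}\|/m\le13\varrho\kappa\Phi_k/\underline\pi$.

Telescoping (3) gives $\bar z_{k+1}=\sum_j\pi_j\nabla f_j(x^j_{k+1})/[W^{k+1}]_{jj}$, so $\|\bar z_{k+1}/m-g_{k+1}\|\le7\varrho\kappa\Phi_k$. Altogether $E_{k+1}\le22\varrho\kappa\Phi_k/\underline\pi$, and (5) applies. ∎

An *epoch at level $\varphi$* starts at a refresh, relabelled $t=0$, where $\|g_k\|\le\varphi$ and $E_k\le e^{-2d^4}\varphi$. It ends at the first refresh $T\ge1$ with $\|G_T\|\le\varphi/2$. Until Section 4.4 we study one epoch and scale so that $\varphi=1$.

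A set $I$ is *visible* at refresh $t$ if $\|G_t\|_I\ge e^{-w}\|G_t\|$.

**Lemma 2.** (a) Throughout the epoch $\|g_k\|\le\Gamma$, and $E_k\le\frac12e^{-2d^4}$ after its first iteration. Moreover,

$$G_{t+1}=(I-Q/a_t)^{d_t}G_t+\tilde e_t,\qquad\|\tilde e_t\|\le e^{-d^4}.\tag{8}$$

(b) For $1\le t<T$, both $I=(0,r_t^{(1)}]$ and $I=[r_t^{(-1)},\infty)$ satisfy $\|G_t\|_I\ge2e^{-w}\|G_t\|$.

*Proof.* We use induction over the cycles. As long as $\|g_k\|\le\Gamma$, Lemma 1 gives the bound on $E_k$. Since $\|I-Q/a\|\le\kappa$, it also gives (8), including for incomplete cycles.

Assume (a) up to refresh $t$, and write $G_t=g_{k+1}$. Then $\|g_k\|\ge\|G_t\|/(2\kappa)\ge1/(4\kappa)$. By (7), $r_t$ is within a factor $e^{\eta/2}$ of $r=g_k^\top Q^{p+1}g_k/g_k^\top Q^pg_k$, where $p\in\{0,1\}$.

The number $r$ is the mean of a probability measure on $[\mu,L]$. This measure gives mass at least $c/\kappa$ to each of $(0,re^{\eta/2}]$ and $[re^{-\eta/2},\infty)$. Thus $\|g_k\|_I\ge c\kappa^{-2}\|G_t\|$ for both sets in (b). With $M=I-Q/a_{t-1}$ and $j=d_{t-1}\ge d$, Hölder's inequality gives

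$$\|M^{j-1}G_{t-1}\|_I^{\,j}\le\Gamma\,\|M^jG_{t-1}\|_I^{\,j-1}.$$

Together with (8), this yields $\|G_t\|_I\ge e^{-C\ell^3}\|G_t\|$, which proves (b).

For (a) we adapt Raydan's induction over the spectrum [6]. We claim that

$$\|G_t\|_{\le\mu^{(j)}}\le R_j:=2\kappa^{\bar d}e^{2\bar dj}\qquad(j\ge0).$$

This holds at $t=1$. If $a_t\ge\mu^{(j)}$, cycle $t$ contracts this norm by at least the factor $1-1/(2\kappa)$, which absorbs $\tilde e_t$. Otherwise $\mu^{(i)}\le a_t<\mu^{(i+1)}$ for some $i<j$. By (b), $(0,\mu^{(i)}]$ is visible, so the new norm is at most $e^{\bar d\eta(j-i)+w}R_i+1\le R_j$.

Only $j\le C\ell$ is needed. Hence $\|g_k\|\le e^{Cd\ell^2}\le\Gamma$, also inside cycles. ∎

### 4.2. Rarity of Ties

Let $N=\lceil\ell^9\kappa^{\varepsilon/2}/\gamma\rceil\le d^C$. Fix a *block* of $N$ consecutive refreshes with indices at least 1, truncated before $T$, and condition on the history at its start. In Sections 4.2 and 4.3, all refreshes belong to this block. Probabilities after a stopping time $t$ are conditional on $\mathcal F_t$.

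We use three elementary comparisons. Let $u\le v'<v$ and $Y=\log(\|G\|_{(v',v]}/\|G\|_{\le u})$. Comparing the extreme values of $|1-\lambda/a|$ shows that replacing $G$ by $(I-Q/a)G$

- **(i)** lowers $Y$ by at least $(v'-u)/a$, if $a\ge v$;
- **(ii)** lowers $Y$ by at most $2v/a$, if $a\ge2v$;
- **(iii)** raises $Y$ by at most $\log^+(Cv/a)$, if $a\ge u^{(1)}$.

In this subsection, every denominator exceeds $e^{-d^3}$ on the events considered, and a value of $Y$ matters only when it exceeds $-d^3$. The errors in (8) therefore change the relevant logarithms by less than $e^{-d}$ over the block. They are absorbed in the constants.

A refresh *straddles* $u$ if both $(0,u]$ and $(u^{(4)},\infty)$ are visible. By Lemma 2(b),

$$\text{if }(0,u]\text{ is visible and }r_t>u^{(5)},\text{ then refresh }t\text{ straddles }u.\tag{9}$$

Let $t^+(u)$ be the first refresh after $t$ with $r\le u$, or the end of the block if there is none. We shall prove the following property by downward induction on $u$.

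> **P$(u,p)$.** For every stopping time $t$ with $r_t\le Bu$, the probability that a refresh in $(t,t^+(u^{(5)})]$ straddles $u$ is at most $p$.

Let $n_0=\lceil2+50/\varepsilon\rceil$. Call $u$ *settled* if P$(u',1/(2n_0))$ holds for all $u'\ge u$.

**Lemma 3.** Let $u$ be settled and let $t$ be a stopping time. The number of refreshes in $(t,t^+(u^{(5)}))$ at which $(0,u]$ is visible exceeds $s$ with probability at most $Ce^{-cs}$.

*Proof.* Divide the interval into stages. A stage starting at $l$ uses $u'=\max\{u,r_l/B\}$ and ends at $l^+(u'^{(5)})$. Each stage either finishes the interval or divides $r$ by at least $B/2$, so there are at most $n_0$ stages.

By (9), a counted refresh in the interior of a stage straddles $u'$. Thus the count is at most $n_0$ with probability at least $1/2$. Repeat the argument from the $(n_0+1)$-th counted refresh. ∎

Call $d_l/a_l$ the *duration* of cycle $l$. The next lemma bounds the total duration of the short steps that can occur before a long step returns.

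**Lemma 4.** Let $u^{(1)}$ be settled, and let $t$ be a stopping time with $\|G_t\|_{\le u}\ge e^{-2w}\|G_t\|$. Let $\Theta$ be the total duration of the cycles $l$ with $t<l<t^+(u^{(6)})$. Then

$$\mathbb P(\Theta>Cs^3d/u)\le Ce^{-cs}\qquad\text{for }1+\log^+(u/r_t)\le s\le d^{1/4}.$$

*Proof.* Put $n_l=\|G_l\|_{\le\min\{u,r_t^{(1)}\}}$, so that $n_t\ge e^{-2w}\|G_t\|$. Let $v_j=u^{(j+1)}$ and

$$Y_l(j)=\log\big(\|G_l\|_{(v_{j-1},v_j]}/n_l\big),\qquad j\ge1.$$

For the cycles in question, define $i_l$ by $v_{i_l}\le a_l<v_{i_l+1}$. Call $l$ a *restart* if $(0,v_0]$ is visible. Suppose first that

$$d_t\le sd,\qquad d_l\le sd(1+i_l),\qquad\text{and there are at most }s\text{ restarts}.\tag{10}$$

Call bin $j$ *live* if $Y_l(j)\ge-2w$. With a large constant $C_2$, put

$$F_j=C_2sd(1+j)^2,\qquad M_l=\max_{j\text{ live}}\,(Y_l(j)-F_j).$$

By (iii), $Y_{t+1}(j)\le Csd(s+j)$, so $M_{t+1}\le Cs^2d$. Likewise $\log(\|G_{t+1}\|_{\le v_0}/n_{t+1})\le Cs^2d$, and by (i) this quantity does not increase afterwards.

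For a cycle $l$ with $i=i_l$, comparisons (i) and (iii) give

$$\begin{aligned}
Y_{l+1}(j)&\le Y_l(j)-cv_jd_l/a_l&&(j\le i),\\
Y_{l+1}(j)-F_j&\le\log(\|G_l\|/n_l)-2w-F_i-d_l&&(j>i).
\end{aligned}\tag{11}$$

The second line uses $F_j-F_i\ge C_2d_l(j-i)$.

If $l$ is a restart, then $\log(\|G_l\|/n_l)\le Cs^2d$, so $M_{l+1}\le Cs^2d$. Otherwise Lemma 2(b) provides a bin $i'\le i$ with $Y_l(i')\ge\log(\|G_l\|/n_l)-2w$. This bin is live, and (11) gives

$$M_{l+1}\le M_l-cv_{j_0}d_l/a_l,\tag{12}$$

where $j_0\le i$ is the lowest live bin.

Consider the cycles between two restarts. Those starting with $M_l\ge-2w-F_1$ have total duration at most $Cs^2d/u$. If $M_l\in[-2w-F_j,-2w-F_{j-1})$ with $j\ge2$, then $j_0\ge j$. These cycles have total duration at most $Csd(1+j)/v_j$, by (12) for all but the last and by (10) for the last. Summing over $j$ and over the restarts gives a total duration of at most $C_3s^3d/u$. During this time $n_l\ge e^{-d^2}$.

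It therefore suffices to verify (10) for cycles that start before the duration $2C_3s^3d/u$ has elapsed. At most $Cs^3e^{i\eta}$ of them have $i_l=i$. By (6) and Lemma 3, the failure probability is at most

$$Ce^{-cs}+\sum_{i\ge0}Cs^3e^{i\eta-s(1+i)}\le Ce^{-cs}.\qquad∎$$

Short steps could in principle steer two spectral weights into a tie. The next lemma shows that the weights almost always jump past each other instead. Its last step is a fractional-moment argument, in the spirit of [22].

**Lemma 5.** Let $u^{(1)}$ be settled, let $v\ge u^{(3)}$, and let $t$ be a stopping time with $r_t\le Bv$. Put $Y_l=\log(\|G_l\|_{(v^{(-1)},v]}/\|G_l\|_{\le u})$. Call a refresh $l>t$ *open* if

- $r_j>2v$ for $t<j<l$, and
- $Y_j\ge-2w$ and $\|G_j\|_{\le u}\ge e^{-2w}$ for $t<j\le l$.

Then the probability that some open refresh has $Y_l\le w$ is at most $d^{-c}$.

*Proof.* **Step 1: the first cycle.** We claim that

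$$\mathbb P(t+1\text{ is open and }Y_{t+1}\le\sqrt d)\le Cd^{-1/4}.\tag{13}$$

Suppose that $a_t>v^{(-1)}$. Each iteration then lowers $Y$ by at least $c/B$. For $a_t\ge v$ this is (i). For $a_t<v$, the multipliers on the bin are at most $e^\eta-1$ in modulus, while those on $(0,u]$ are at least $1-e^{-2\eta}$. So only $CB\sqrt d$ values of $d_t$ are possible in (13).

Suppose that $a_t\le v^{(-1)}$, and split the denominator at $a_t$. One of its two parts is within a factor 2 of the whole.

- For the part above $a_t$, the log-ratio increases by at least $2\eta$ per iteration. This leaves $C\sqrt d$ values of $d_t$.
- For the part at or below $a_t$, fix $d_t$. The denominator is nondecreasing in $a_t$, and the logarithm of the numerator has derivative at most $-d$ in $\log a_t$. This confines $\xi_t$ to an interval of length $C/\sqrt d$.

Now (6) gives (13).

**Step 2: the last long step.** Put $X_l=Y_l+3w$, which is at least $w$ at open refreshes. Let $X_*$ be its minimum over them, with $X_*=\infty$ if there are none. For open $l$ with $r_l>2v$, put $m_l=vd/r_l$ and $q_l=X_l/m_l\le d^C$. By (i) and (ii),

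$$cm_ld_l/d\le X_l-X_{l+1}\le2m_ld_l/d.\tag{14}$$

All sums over $l$ below run over these refreshes.

Fix $p\in[w,d^{1/4}]$ and let $\bar a=vd/p$. Suppose that $X_*\le p$, and let $t^*$ be the first open refresh with $X\le p$. We claim that there are $l\in[t,t^*)$ and $u'\in\{\bar a^{(-6)},\bar a^{(1)}\}$ with

$$r_l\le u'^{(6)},\qquad\|G_l\|_{\le u'}\ge e^{-2w}\|G_l\|,\qquad l^+(u'^{(6)})\ge t^*.\tag{15}$$

Let $l_1$ be the last refresh in $[t,t^*)$ with $r\le\bar a$. If $r_{l_1}\le\bar a^{(-7)}$, take $l=l_1$ and $u'=\bar a^{(-6)}$.

Otherwise take $u'=\bar a^{(1)}$, and let $l$ be the last refresh in $[l_1,t^*)$ with $r\le\bar a^{(7)}$. Since $\theta=15\eta$, all cycles in $[l_1,l)$ have $a\ge\bar a^{(8)}$. By (i), the ratio $\|G\|_{\le u'}/\|G\|_{\le\bar a^{(8)}}$ does not decrease during them. Lemma 2(b), applied at $l_1$ and at $l$, gives (15).

Let $\Theta$ be the duration in Lemma 4 for $(l,u')$, and let $Z=\Theta\bar a/d$. By (ii),

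$$0<X_{l+1}\le p(1+2Z).\tag{16}$$

The first two conditions in (15) are $\mathcal F_l$-measurable. Given them, Lemma 4 yields

$$\mathbb P(Z>Cs^3\mid\mathcal F_l)\le Ce^{-cs}\qquad\text{for }2+\log^+(\bar a/r_l)\le s\le d^{1/4}.\tag{17}$$

By (13) and (17), the case $l=t$ has probability at most $Cd^{-1/4}$.

For $l>t$ we have $X_l>p$ and $\rho:=p/m_l=r_l/\bar a\in[1/d,2]$. We bound the conditional probability of (16) in two ways.

- Either $0<X_{l+1}\le\sqrt\rho\,m_l$, which allows only $C\sqrt\rho\,d$ values of $d_l$, or $1+2Z>\rho^{-1/2}$. The probability is therefore at most $C\sqrt\rho$.
- By (14), (16) implies $q_l\le2d_l/d+\rho(1+2Z)$. By (6) and (17), this has probability at most $C(1+q_l)^{-8}$.

Taking the geometric mean and summing over $l$ and $u'$ gives

$$\mathbb P(X_*\le p)\le Cd^{-1/4}+C\,\mathbb E\sum_{l:\ p\le\min\{2m_l,X_l\}}(p/m_l)^{1/4}(1+q_l)^{-4}.\tag{18}$$

**Step 3: a fractional moment.** For $0<\beta\le1/8$, let $\Sigma=\sum_pp^{-\beta}\mathbb P(X_*\le p)$, summed over $p=1,2,4,\dots$. This sum is finite, and $\mathbb EX_*^{-\beta}\le2\beta\Sigma$. Use (18) for $p\le d^{1/4}$ and the trivial bound for larger $p$. With $C$ independent of $\beta$,

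$$\Sigma\le C\beta^{-1}d^{-\beta/4}+C\,\mathbb E\sum_lX_l^{-\beta}(1+q_l)^{-3}.$$

Split the last sum at $q_l=K$, where $K\ge1$ is a constant.

If $q_l\le K$, then (6) and (14) show that $l$ is the last open refresh with conditional probability at least $e^{-CK}$. These terms contribute at most $e^{CK}\mathbb EX_*^{-\beta}\le2\beta e^{CK}\Sigma$.

If $q_l>K$, then $(1+q_l)^{-3}\le K^{-2}m_l/X_l$. By (14), the sum of $m_l/X_l$ over such $l$ with $X_l\in(p/2,p]$ is at most $C$. These terms contribute at most $CK^{-2}\Sigma$.

Choose $K$ large and then $\beta$ small, so that both contributions are absorbed on the left. Then $\Sigma\le Cd^{-\beta/4}$, and $\mathbb P(X_*\le4w)\le(8w)^\beta\Sigma\le d^{-c}$. ∎

**Lemma 6.** P$(u,d^{-c})$ holds for every $u>0$.

*Proof.* The point $L$ is trivially settled. It therefore suffices to prove the claim when $u^{(1)}$ is settled, because $d^{-c}\le1/(2n_0)$ then continues the induction with the same constants.

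Let $t'$ be the first refresh after $t$ that straddles $u$, or has $r\le u^{(5)}$, or has $\|G\|_{\le u}<e^{-2w}$. The norm $\|G\|_{\le u}$ does not increase on $(t,t^+(u^{(5)})]$. So if any refresh in that interval straddles $u$, then $t'$ does.

For the bins with upper ends $v=u^{(j)}$, $j\ge3$, define $Y_l(v)$ as in Lemma 5. Call a bin *live* if $Y_l(v)\ge-2w$. We single out a small set of refreshes from which Lemma 5 will be applied.

*Restarts.* Call $l\in(t,t')$ a restart if $(0,u^{(2)}]$ is visible. At a refresh in $(t,t')$ with $r\le u^{(7)}$, the set $(u,u^{(8)}]$ is visible, by (9) and Lemma 2(b). Its norm never increases in this interval, and each such cycle multiplies it by at most $e^{-cd}$. So there are at most $C\ell^3$ such refreshes. Applying Lemma 3 at $u^{(2)}$ between them shows that the expected number of restarts is at most $C\ell^3$.

*Marked refreshes.* At any other $l\in(t,t')$, let $\hat v_l$ be the upper end of the lowest live bin. Lemma 2(b) shows that this bin exists and that $a_l\ge\hat v_l$. By (i), $\hat v_l$ is nondecreasing between restarts, and cycle $l$ lowers $Y(\hat v_l)$ by at least $cd\hat v_l/r_l$. Mark $l$ if

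$$Y_l(\hat v_l)+2w\le d\ell^4\hat v_l/r_l.\tag{19}$$

Between two restarts, at most $C\ell^4$ refreshes are marked for each value of $\hat v_l$ and each dyadic range of $r_l$. Mark also $t$ and all restarts. Being marked is $\mathcal F_l$-measurable, and the expected number of marks is at most $C\ell^9$.

Suppose that $t'$ straddles $u$. Its lowest live bin exists, and its upper end $v$ satisfies $-2w\le Y_{t'}(v)\le w$. Let $l$ be the last refresh in $(t,t')$ with $r_l\le2v$, or $l=t$ if there is none. Then the event of Lemma 5 occurs for $(l,v)$.

We check that $l$ is marked, assuming it is neither $t$ nor a restart. If $\hat v_l\ge r_l/2$, then (19) follows from $Y_l\le d\ell^3+2w$.

Otherwise $\hat v_l<v$, so the bin $\hat v_l$ is not live at $t'$. Let $\tau$ be the total duration of the cycles strictly between $l$ and $t'$. During them, the norm on the bin $v$ is multiplied by at most $e^{-v\tau/2}$. It starts below $\Gamma$ and ends above $e^{-4w}$, so $\tau\le Cd\ell^3/r_l$. By (ii),

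$$Y_l(\hat v_l)+2w\le2\hat v_l(\bar d/r_l+\tau),$$

which implies (19).

A union bound over the marks and the $C\ell$ bins, with Lemma 5, gives the probability $C\ell^{10}d^{-c}$. Decreasing $c$ completes the proof. ∎

### 4.3. Contraction Relationship

Call refresh $t$ *sharp* if $[r_t^{(-4)},r_t^{(4)}]$ is visible. Let $b_t$ be the largest point $\mu^{(j)}$, $j\in\mathbb Z$, not exceeding $r_t$. Define

$$h(\tau)=\log(1+\tau),\qquad\psi(\tau)=\log(|1-\tau|+3\theta\tau)+\theta h(\tau).$$

The function $\psi$ is concave and decreasing on $(0,1]$, concave and increasing on $[1,\infty)$, and nonpositive on $(0,3/2]$. For an interval $J$ of refreshes, put

$$U_J(\lambda)=\sum_{t\in J\text{ sharp}}d_t\,\psi(\lambda/b_t).$$

**Lemma 7.** With probability at least $1/2$, both of the following hold.

(a) At most $N/2$ refreshes are not sharp.

(b) For every $J$, every $\lambda\in[\mu,L]$ and every $b$ with $|\log(\lambda/b)|\le5\eta$,

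$$\sum_{t\in J}d_t\log|1-\lambda/a_t|\le U_J(b)+d\ell^6.\tag{20}$$

*Proof.* By Lemma 2(b), a refresh $t$ that is not sharp straddles $b_t$.

For a grid point $u$, list the refreshes with $r_t\le u^{(5)}$, and let $n_u(J)$ count those in $J$. By Lemma 6, each one after the first straddles $u$ with probability at most $d^{-c}$, given the history at its predecessor. Apply the exponential Markov inequality and a union bound over the at most $C\ell N^2$ choices of $u$ and of a segment of its list. With probability at least $1/2$, for all $u$ and $J$,

$$\#\{t\in J\text{ not sharp}:b_t=u\}\le2d^{-c}n_u(J)+\ell^2.$$

Summing over $u$ gives (a).

Now multiply by $\bar d\,h(\lambda/u)$ before summing. Since $h(\lambda/u)\le2h(\lambda/a_t)$ whenever $r_t\le u^{(5)}$,

$$\sum_{t\in J\text{ not sharp}}d_th(\lambda/a_t)\le C\ell^2d^{-c}\sum_{t\in J}d_th(\lambda/a_t)+Cd\ell^5.$$

After absorption, the left side is at most $\theta\sum_{t\in J\text{ sharp}}d_th(b/b_t)+d\ell^6$. For the terms of (20) that are not sharp, use $\log|1-\tau|\le h(\tau)$. For the sharp terms, use $|1-\lambda/a_t|\le|1-b/b_t|+3\theta b/b_t$. ∎

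**Lemma 8.** On the event of Lemma 7, $U_J(\lambda)\ge-d\ell^8$ for all $J$ and all $\lambda>0$.

*Proof.* We use induction on the right endpoint $t$ of $J$. At the same time we prove

$$U_{[s,t]}(b_t)\ge-3d\ell^6\qquad\text{for sharp }t\text{ and }s\le t.\tag{21}$$

By the induction hypothesis, $U_{(l,t)}\le U_{[s,t)}+d\ell^8$ for $s\le l<t$. Unroll (8) from $s$ to $t$, project onto $[r_t^{(-4)},r_t^{(4)}]$, and apply (20). This gives

$$\tfrac12e^{-w}\le\exp\big(U_{[s,t)}(b_t)+d\ell^6\big)\big(\Gamma+Ne^{d\ell^8-d^4}\big).$$

Since $d_t\psi(1)\ge-Cd\ell$, (21) follows.

Now let $J=[s,t]$ contain a sharp refresh. The function $U_J$ is concave between consecutive points $b_l$ of sharp refreshes. It decreases to their left and increases to their right. Its minimum is therefore attained at one of these points, say $b$. Let $l$ be the last sharp refresh in $J$ with $b_l=b$. Then

$$\inf U_J=U_{[s,l]}(b_l)+U_{(l,t]}(b)\ge-3d\ell^6+\inf U_{(l,t]}.$$

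The interval $(l,t]$ has fewer distinct points than $J$. After at most $C\ell$ repetitions none is left, which proves the claim. ∎

**Lemma 9.** There is a compactly supported probability measure $\omega$ on $(0,\infty)$ such that

$$\int\psi(\lambda/b)\,d\omega(\lambda)\le-c\kappa^{-\varepsilon/2}\gamma$$

whenever $b$ is within a factor $e^{5\eta}$ of an eigenvalue of $Q$.

*Proof.* For $0\le j\le\lceil\log_2\kappa\rceil$, let $u_j=2^j\lambda_{\min}(Q)$. Define $S_j$ as in (2), using only the eigenvalues at most $u_j$. Write $V_j,\omega_j,\gamma_j$ for the objects of Section 2.3, so that $\gamma_j\ge\gamma$.

From $V_i(1/(2u_i))\ge0$ and (G2) we get $\int\lambda/(2u_i)\,d\omega_i\le\gamma_i$. Hence, for $j\ge i$,

$$\int h\Big(\frac{\lambda}{2u_i}\Big)d\omega_j\le V_j\Big(\frac{-1}{2u_i}\Big)\le V_i\Big(\frac{-1}{2u_i}\Big)\le2\gamma_i.\tag{22}$$

Let $s$ be uniform on $[-\varepsilon/2,\varepsilon/2]$. For an absolute constant $C_*$ and all $\tau>0$,

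$$\mathbb E_s\big[\psi(\tau e^s)-\log|1-\tau e^s|\big]\le C_*\sqrt{\theta/\varepsilon}\,h(\tau).\tag{23}$$

Indeed, with $\tau'=\tau e^s$, the bracket equals $\log(1+3\theta\tau'/|1-\tau'|)+\theta h(\tau')$. Use $\log(1+x)\le\sqrt x$ when $\tau\in[1/2,2]$, and $\log(1+x)\le x$ otherwise.

Let $b$ be near the eigenvalue $\lambda_b$, and let $i$ be the least index with $u_i\ge\lambda_b$. Put $I_j=\mathbb E_s\int\psi(\lambda e^s/b)\,d\omega_j$.

For $j<i$, the argument of $\psi$ is at most $e^{2\varepsilon}\le3/2$, so $I_j\le0$. For $j\ge i$, we have $be^{-s}\in S_j$ and $b\ge u_i/4$. Thus (G1), (G2), (22) and (23) give

$$I_j\le-\gamma_j+16C_*\sqrt{\theta/\varepsilon}\,\gamma_i.$$

If $c_*$ in (5) is small, it follows that

$$\sum_j2^{-\varepsilon j/2}I_j\le2^{-\varepsilon i/2}\gamma_i\Big(-1+\frac{16C_*\sqrt{\theta/\varepsilon}}{1-2^{-\varepsilon/2}}\Big)\le-\tfrac12(2\kappa)^{-\varepsilon/2}\gamma.$$

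Take for $\omega$ the law of $\lambda e^s$, where $\lambda\sim\omega_j$ and $j$ has probability proportional to $2^{-\varepsilon j/2}$. ∎

### 4.4. Main Results

**Theorem 1.** Suppose that Assumptions 1–3 hold. For every $\varepsilon\in(0,1/5]$ and $\theta\in(0,c_*\varepsilon^3]$, there are constants $C_0,C_1$, depending only on $\varepsilon$ and $\theta$, with the following property. Run Algorithm 1 with the parameters (5) from any initial point. For $\delta\in(0,1)$, let $K_\delta$ be the least index such that

$$\max_i\|x^i_k-x^*\|\le\delta\,\Phi_0/\mu\qquad\text{for all }k\ge K_\delta.$$

Then

$$\mathbb EK_\delta\le C_1\,\frac{\kappa^{\varepsilon}}{\gamma}\,\log\frac2\delta\le C_1\,\kappa^{1/2+\varepsilon}\log\frac2\delta.$$

Each iteration uses one gradient evaluation per agent and at most $3H$ communication rounds.

*Proof.* Suppose that an epoch outlasts a block $J$ of $N$ refreshes and that the event of Lemma 7 occurs. At least $N/2$ refreshes are sharp, and Lemma 9 applies to each of their points $b_t$. With Lemma 8,

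$$-d\ell^8\le\int U_J\,d\omega\le-c\,dN\kappa^{-\varepsilon/2}\gamma\le-c\,d\ell^9.$$

This is false for large $d$. Each block therefore ends the epoch with conditional probability at least $1/2$. So an epoch lasts at most $(2N+1)\bar d$ iterations in expectation.

By Lemma 1 with $a=L$, an epoch at level $\Phi_0$ starts after the first iteration. By Lemma 2(a), the end of an epoch at level $\varphi$ starts one at level $\varphi/2$. Throughout epoch $j=0,1,\dots$,

$$\mu\|x^i_k-x^*\|\le\Phi_k\le2\Gamma\,2^{-j}\Phi_0.$$

Hence $\lceil\log_2(2\Gamma/\delta)\rceil$ epochs suffice, and

$$\mathbb EK_\delta\le Cd^2\ell^{13}\kappa^{\varepsilon/2}\gamma^{-1}\log(2/\delta).$$

Substituting $d=\lceil C_0\kappa^{\varepsilon/10}\rceil$ and $\gamma\ge\kappa^{-1/2}$ completes the proof. ∎

**Remark 2.** Assumption 3 is used only in the first relation of (7). If $f$ is instead twice continuously differentiable near $x^*$, take $Q=\nabla^2f(x^*)$. Then $e_k$ gains a term $o(\Phi_k)$, and the analysis applies to all epochs of sufficiently small level. The same rate therefore holds locally, for example for the regularized logistic regression problems of [1].

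## 5. Case Studies

### Case Study 1: Optimality and clustered spectra

Consider any method whose $k$-th gradient is $P(Q)g_0$ with $\deg P\le k$ and $P(0)=1$. This includes conjugate gradients and momentum methods. The minimax polynomial bound is attained by a suitable matrix and starting vector [21]. By (G3), for each $k$ some problem with spectrum in $S$ forces $\|g_k\|\ge e^{-k\gamma}\|g_0\|$. Theorem 1 is thus within $O(\kappa^\varepsilon)$ of the best guarantee available to a centralized Krylov method that is told $S$.

Suppose that the spectrum lies in a fixed number $p$ of intervals with bounded endpoint ratios. Let $\beta_1\le\dots\le\beta_p$ be their upper ends, enlarged by $e^\varepsilon$. The polynomial $\prod_j(1-\lambda/\beta_j)^{n_j}$, with suitable $n_j=O(\log^{j-1}(2\kappa))$, has modulus at most $1/2$ on $S$. So $1/\gamma=O(\log^{p-1}(2\kappa))$, and S-ADBB needs $O(\kappa^{2\varepsilon}\log(2/\delta))$ iterations without knowing the clusters.

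### Case Study 2: Fresh step-sizes do not accelerate

Take $m=1$, the first quotient in (4), and $d_t\equiv1$. Li, Jiang and Hong [8, Certificate 5.1, Lemmas 6.3 and 7.1] study the BB dynamics of the reciprocal step-size $a$ and the normalized spectral weights. For a four-point spectrum with endpoints 1 and 4, they prove that it has a linearly attracting 7-cycle, on which $a$ stays more than $0.075$ from the spectrum. They also show that this dynamics commutes with translations of the spectrum.

Translate the spectrum so that its endpoints are $\mu$ and $3+\mu$, with $\mu<1/40$. The factors $e^{\xi_t}$ perturb $a$ by $O(\theta)$, uniformly in $\mu$. For small $\theta$, orbits starting near the cycle therefore remain near it and satisfy $a\ge1/20$. The gradient component at $\mu$ then retains at least the fraction $(1-20\mu)^k$ of its initial size, so $\Omega(\kappa)$ iterations are needed to halve it.

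This spectrum has two clusters. By Case Study 1, stale step-sizes with an equally small perturbation reduce the cost to an arbitrarily small power of $\kappa$.

## 6. Conclusions and Future Work

Reusing slightly perturbed BB step-sizes for random periods gives gradient tracking a nearly optimal, spectrum-dependent iteration complexity over unbalanced directed networks. The result is global for a quadratic average objective and local for twice continuously differentiable ones. As in [1], $H$ depends on the network. Unlike [1], the agents share one step-size.

It remains open whether the perturbation can be removed for almost every initial point, and whether $d$, $H(1-\sigma)$ and the loss $\kappa^\varepsilon$ can all be made polylogarithmic in $\kappa$.
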